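# Bandwidth, Accuracy and Rounds: Tight Trade-offs for Orientation-Independent Matrix Correlations in Sensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a sensor network, a mote is declared an outlier when too few other motes hold a similar window of measurements. Random hyperplane bitmaps make this test cheap whenever the similarity of two ξ×ω windows is an inner product of locally computed matrices. We ask what other similarity measures cost, and how much is saved when the two sides may reply to each other.

We treat all measures that are orientation independent, unchanged by replicating the data, and uniformly continuous. Each has accuracy thresholds ε₁ ≥ ε₂ ≥ …, defined by its mixed moments. Let r = min(ξ,ω) and fix the additive error ε. Above ε₁, polylogarithmically many bits suffice. If ε_k < ε < ε_{k−1}, the optimal number of bits with t messages is

$$\Theta\big(r^{2-2/\lceil k/t\rceil}\big)\ \text{ for } t<k,\qquad \Theta\big(r^{1-1/(2k-1)}\big)\ \text{ for } t\ge k,$$

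including unlimited interaction. The lower bounds hold for arbitrary randomized protocols. Within this class, only measures determined by the two spectra and by inner products can be estimated cheaply at every accuracy. We also determine all thresholds of the mean canonical correlation and the first threshold of Procrustes similarity.

**Keywords:** Sensor Network, Outlier, Matrix Correlation, Locality Sensitive Hashing, Communication Complexity

## 1. Introduction

Motes spend most of their energy on communication, yet a mote cannot tell whether its readings are abnormal without comparing them with those of others. Designing an outlier detection procedure therefore means choosing a similarity measure, a tolerated error, and the number of exchanges that may precede a report. One would like to know the bandwidth that these three choices require.

For multidimensional readings, the measure often has to ignore orientation. Two vibration sensors mounted at different angles on one machine record rotated versions of the same signal, and they should support each other. The RV coefficient, Procrustes similarity and canonical correlation all have this invariance.

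**Prior Work.** TACO [2] compresses windows by Random Hyperplane Projection (RHP) [3] and trades bitmap length for accuracy. Giatrakos, Deligiannakis, Garofalakis and Kotidis [1] extend it to matrices and sliding windows, aiming at one framework for many measures. They support the inner product correlation R_IN, and hence the matrix correlations of [4] that become R_IN after a local transformation. This leaves open whether any other measure can be supported at comparable cost. It also leaves open whether clusterheads gain anything by conversing instead of forwarding bitmaps.

**Our Contributions.** We answer both questions for every measure satisfying conditions (M1)–(M3) of Section 2.2, at fixed accuracy and for growing windows.

- We determine the optimal bandwidth up to a constant factor for every number of messages and every error strictly between consecutive thresholds of the measure (Theorem 1).
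- We attain the bounds by passing RHP bitmaps and norms back and forth. The one-message bound is also attained when motes report once to a clusterhead.
- We prove matching lower bounds. An identity expresses the sensitivity of any protocol to the data through its correlations with traces of random matrix products. We then bound these correlations for each number of messages.
- We derive consequences for outlier detection and for concrete measures. For example, Procrustes similarity needs O(1) bits at any error above 1/8. At any smaller error it needs Ω(r^{2/3}) bits, however many messages are allowed.

**Roadmap.** Section 2 gives the model and the main theorem, and Section 3 two basic tools. Section 4 presents the protocols and Section 5 the lower bounds. Related work is discussed in Section 6 and applications in Section 7. Section 8 concludes.

## 2. Preliminaries

We write ‖·‖ for the operator or Euclidean norm, ‖·‖_F for the Frobenius norm of a matrix or tensor, and ‖·‖₁ for the trace norm. A *contraction* is a matrix W with ‖W‖ ≤ 1. The letter C denotes constants independent of the window dimensions.

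### 2.1. Network and Data Organization

A window is a nonzero ξ×ω real matrix with one row per attribute, and r = min(ξ,ω). Two motes, or clusterheads acting for them, hold windows U and V. We call them Alice and Bob. They share a random seed, and local computation is free.

In a *t-message protocol* they send t messages in alternation, and the last receiver answers. The value t = ∞ means no restriction. In a *one-shot protocol* each sends one message to a clusterhead, which answers.

Let Bits_t(ε) and Bits_∥(ε) be the least worst-case number of bits with which these protocols estimate the similarity within ε, with probability at least 2/3 on every input. Clearly Bits_∥ ≥ Bits₁ ≥ Bits₂ ≥ … ≥ Bits_∞.

### 2.2. Similarity Measures

Fix α ≥ 0. The *profile* of U is A = (UᵀU)^α / Tr (UᵀU)^α, where the zeroth power is the projection onto the range. It is unaffected by a rotation of the attribute axes. Let B be the profile of V. A *measure* is a function sim(A,B) ∈ [0,1], defined in all dimensions, such that:

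- **(M1)** sim(OAOᵀ, OBOᵀ) = sim(A,B) whenever OᵀO = Id. The matrix O may be rectangular.
- **(M2)** sim(A⊗Id_m/m, B⊗Id_m/m) = sim(A,B) for all m.
- **(M3)** sim is uniformly continuous in trace norm, with a modulus independent of the dimension.

| Measure | α | sim(A,B) |
|---|---|---|
| RV coefficient | 2 | Tr(√A√B) |
| Generalized coefficient of determination | 0 | Tr(√A√B) |
| Procrustes similarity, the maximum of R_IN(OU,V) over orthogonal O | 1 | ‖√A√B‖₁ |
| Mean canonical correlation | 0 | ‖√A√B‖₁ |
| Trace similarity | 1 | 1 − ‖A−B‖₁/2 |

*Table 1: Some measures. See [4, 5] for the classical ones.*

For the first four, (M3) follows from the Powers–Størmer inequality [6] for positive semidefinite matrices:

$$\|\sqrt G-\sqrt{G'}\|_F^2\le\|G-G'\|_1. \tag{1}$$

In [1] the RV coefficient is formed from UUᵀ. Transposing the windows leaves r unchanged, so our results cover that convention too.

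### 2.3. Mixed Moments and the Main Result

Let P_a and Q_b be the spectral projections of A and B for their distinct nonzero eigenvalues. A *word* of order j is a sequence w = (a₁,b₁,…,a_j,b_j). Its *mixed moment* is

$$M_w=\operatorname{Tr}(Q_{b_j}P_{a_j}\cdots Q_{b_1}P_{a_1}).$$

Pairs (A,B) and (A′,B′) are *k-equivalent* if corresponding profiles have the same nonzero eigenvalues and multiplicities, and all mixed moments of order at most k agree. The *thresholds* of the measure are

$$\varepsilon_k=\tfrac12\sup\{|\mathrm{sim}(A,B)-\mathrm{sim}(A',B')| : \text{the pairs are } k\text{-equivalent}\}.$$

Set

$$e(k,t)=\begin{cases}2-2/\lceil k/t\rceil,& t<k,\\ 1-1/(2k-1),& k\le t\le\infty.\end{cases}$$

**Theorem 1.** *Fix a measure, an error ε > 0, an integer k ≥ 2 and t ∈ {1,2,…,∞}. As r → ∞:*

*(a) If ε > ε₁, then Bits_∥(ε) ≤ (log r)^{O(1)}.*

*(b) If ε > ε_k, then Bits_t(ε) = O(r^{e(k,t)}) and Bits_∥(ε) = O(r^{e(k,1)}).*

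*(c) If ε < ε_{k−1}, then Bits_t(ε) = Ω(r^{e(k,t)}).*

*The constants depend only on the measure, ε and k. In particular, Bits_t(ε) = Θ(r^{e(k,t)}) whenever ε_k < ε < ε_{k−1}.*

## 3. Basic Tools

Write A = OᵀΛO and B = O′ᵀΛ′O′, where O and O′ have orthonormal rows and Λ, Λ′ are positive diagonal matrices. The *cross matrix* W = OO′ᵀ is a contraction. Its rows and columns fall into *blocks*, one per eigenvalue. With 1_a and 1_b the coordinate projections onto blocks,

$$M_w(W)=\operatorname{Tr}(1_{b_j}W^T1_{a_j}W\cdots 1_{b_1}W^T1_{a_1}W). \tag{2}$$

Direct sums of cross matrices merge equally labelled blocks, so M_w is additive under ⊕.

By (M1), the triple (Λ,Λ′,W) determines the similarity. We always understand both traces to be rescaled to one. When α = 0 a profile has a single nonzero eigenvalue, and none of our constructions creates a second.

**Lemma 1.** *Every contraction is a cross matrix. Each of the following operations changes the similarity by an amount tending to zero with η, uniformly over all triples:*

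1. *replacing W by a contraction W′ with ‖Λ^{1/2}(W−W′)Λ′^{1/2}‖₁ ≤ η, which holds if ‖W−W′‖ ≤ η;*
2. *deleting rows and columns that carry at most an η fraction of each trace;*
3. *multiplying the eigenvalues by factors in [1−η, 1+η].*

PROOF. Let G be the positive semidefinite matrix with diagonal blocks Λ, Λ′ and off-diagonal block Λ^{1/2}WΛ′^{1/2}. Split √G into its two sets of rows, G₁ and G₂. The pair (G₁ᵀG₁, G₂ᵀG₂) has the given triple.

Operation 1 moves G by at most 2η in trace norm. By (1) and Hölder's inequality, it moves each profile by O(√η). Operations 2 and 3 move the profiles by O(η). Now apply (M3). □

The next lemma corrects a discrepancy in the moments exactly, at a cost proportional to its size.

**Lemma 2.** *Fix k and the block labels, and let M(W) be the vector of moments of order at most k. Let 𝒱 be the span of all differences M(W) − M(W′), where W and W′ are contractions with equal block sizes. There is a C¹ map v ↦ Z(v), from the unit ball of 𝒱 to contractions with fixed block sizes, such that*

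$$M(Z(v))=M(Z(0))+v.$$

PROOF. Each difference is the integral of the derivative of θ ↦ M((1−θ)W′+θW). These derivatives lie in 𝒱, so finitely many of them, taken at interior values of θ, form a basis of 𝒱.

Take the direct sum of the corresponding segments, with a separate parameter for each. By the inverse function theorem, its moment vector covers a small ball in a translate of 𝒱, with a C¹ inverse. Taking enough copies enlarges the radius to one. □

## 4. Our Protocols and Quality Guarantees

In this section k ≥ 1, and e(1,t) = 0.

### 4.1. Processing at the Sensor Level

Fix a small η, an integer g with (1+η)^{−g} ≤ η², and R = ⌈g/η⌉. Each mote performs three steps.

1. It drops the eigenvalues below η/r and rounds the others down to integer powers of 1+η, called *levels*.
2. The common seed cuts the levels into periods of length R with a uniform offset. The mote drops the first g levels of each period. The rest of a period is a *band*.
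3. It reports the multiplicities of its levels to the party that will answer, using O(log² r) bits.

With probability at least 1 − 2√η, step 2 removes at most √η of each trace. Assume this event.

Let W be the remaining cross matrix. Zeroing its entries between different bands gives a contraction W° = ⊕_i W_i, with one summand per band. An entry (p,q) is zeroed only if one of Λ_pp, Λ′_qq is at most η² times the other.

In Λ^{1/2}WΛ′^{1/2}, the zeroed entries of row p with the smaller column eigenvalue have Euclidean norm at most ηΛ_pp. The symmetric statement holds for columns. The total change therefore has trace norm at most 2η. By Lemma 1, the similarity of W° is arbitrarily close to the true one when η is small.

Number the O(log r) possible bands i = 1,2,…, starting from the smallest eigenvalues, and let λ_i be the top level of band i. Each level projection in that band has rank at most the public number N_i = ⌈(1+η)^R/λ_i⌉. These numbers decrease geometrically, N₁ = O(r), and λ_iN_i = O(1).

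The moments of W_i are traces of alternating products of level projections. We next estimate one such trace, with 2j ≤ 2k factors of rank at most N.

### 4.2. Intracluster Processing

**Lemma 3.** *A one-shot protocol gives an unbiased estimate with variance O(N²), using O(N^{2−2/k}) expected bits.*

PROOF. We quantize the cycle estimator of [9, 10]. Place the factors on the edges of a cycle. Attach to each vertex n = ⌈N^{1−1/k}⌉ independent public standard Gaussian vectors.

The owner of a factor P sends gᵀPg′ for all vectors g, g′ at its two endpoints. Each number is rounded independently and without bias to a multiple of √N, which takes O(1) expected bits. The clusterhead averages the product around the cycle over all choices of one vector per vertex. This is unbiased.

Consider two terms sharing exactly ℓ ≥ 1 vectors, and condition on all the randomness they share. For ℓ = 1, the conditional mean is gᵀKg with ‖K‖_F² ≤ N, which has variance at most 2N. For ℓ ≥ 2, it is a product of ℓ bilinear forms, possibly rounded, each with L^{2ℓ} norm O(√N).

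The covariance of the two terms is thus O(N^ℓ). The total variance is O(Σ_{ℓ≤2j}(N/n)^ℓ) = O(N²). □

### 4.3. Intercluster Processing

To *transmit* a vector x with d hyperplanes, a party takes fresh public Gaussian vectors g₁,…,g_d. It sends the signs of ⟨g_i,x⟩ and an unbiased rounding ν of ‖x‖ to a multiple of 1/d. The receiver forms

$$\hat x=\sqrt{\pi/2}\,\frac{\nu}{d}\sum_i \operatorname{sign}\langle g_i,x\rangle\, g_i .$$

This satisfies

$$\mathbb E\hat x=x,\qquad \operatorname{Cov}\hat x\preceq \frac{C(1+\|x\|^2)}{d}\,\mathrm{Id}. \tag{3}$$

**Lemma 4.** *A t-message protocol gives an unbiased estimate with variance O(N²), using O(N^{e(k,t)} + log N) expected bits.*

PROOF. Consider a *segment* P₀P₁⋯P_{2u−1} of consecutive factors, where u ≤ t and P₀ belongs to the last receiver. Take a public Gaussian vector g. During the last u messages, the parties compute

$$P_1\cdots P_u\,g\qquad\text{and}\qquad P_{2u-1}\cdots P_{u+1}\,g$$

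in parallel. Each party applies its own factor and transmits the result. The last receiver obtains estimates x̂ and ŷ, after u and u−1 transmissions respectively. Then P₀x̂ŷᵀ is an unbiased estimate of the segment.

Put σ = 1 + N/d. By (3), a transmission followed by a projection multiplies the expectation of 1 + ‖x‖² by at most Cσ. Hence, given g, the vectors x̂ and ŷ are independent, their means are contractions applied to g, and

$$\operatorname{Cov}\hat x\preceq C\sigma^{u}H\,\mathrm{Id},\qquad \operatorname{Cov}\hat y\preceq C\sigma^{u-1}H\,\mathrm{Id}. \tag{4}$$

Here H = 1 + (‖P_u g‖² + ‖P_{u+1}g‖²)/N has bounded moments of every fixed order. The last term is omitted if u = 1. Each transmission costs O(d + log N) expected bits.

*Case t ≥ k.* Take the whole product as one segment, and let d = ⌈N^{1−1/(2k−1)}⌉. Output ŷᵀP₀x̂. Since P₀ has rank at most N, (4) bounds its second moment by C(N² + Nσ^{2j−1}) = O(N²).

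*Case t < k.* Put s = ⌈k/t⌉ and cut the product into at most s segments. Take d = N, so that σ = 2. By (4) and the variance of a Gaussian quadratic form, Var⟨T, P₀x̂ŷᵀ⟩ ≤ C‖T‖_F² for every matrix T.

Average q = ⌈N^{1−2/s}⌉ independent estimates of each segment, and output the trace of the product of the averages. Expand each average as its mean plus a fluctuation. The resulting terms are uncorrelated.

Every fluctuation is preceded by a projection of rank at most N. A term with ℓ fluctuations therefore has a coefficient tensor of squared norm at most N^ℓ, and variance at most (CN/q)^ℓ = O(N²). The cost is O(qN). □

### 4.4. Analysis

PROOF OF THEOREM 1(a) AND (b). Fix δ > 0. For each word of order at most k within band i, average Li⁴ estimates obtained in parallel. For a large constant L, the resulting vectors M̂_i satisfy

$$\sum_i\lambda_i\|\hat M_i-M(W_i)\|\le\delta \tag{5}$$

with probability at least 0.9. Indeed, the expectation of the sum is O(L^{−1/2}Σ_i i^{−2}).

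Call ⊕W′_i a *candidate* if it is a contraction with the reported block sizes and satisfies (5) in place of W°. Output the midpoint of the infimum and supremum of the similarities of all candidates.

To bound the spread, take two candidates W′ and W″ and replicate both m times, which is harmless by (M2). Put

$$v_i=m\big(M(W_i')-M(W_i'')\big),\qquad m_i=\lceil\|v_i\|\rceil .$$

In band i, append m_i copies of Z(0) to the first candidate and m_i copies of Z(v_i/m_i) to the second. Words that mix bands have moment zero, so Lemma 2 makes the two results k-equivalent.

The appended fraction of the trace is at most CΣ_iλ_im_i/m ≤ 2Cδ + o(1) as m → ∞, where C depends only on k and R. By Lemma 1, the similarities of the candidates differ by at most 2ε_k plus a quantity tending to zero with δ. Choosing first η and then δ small makes the error less than ε.

With e the relevant exponent, the expected cost is O(Σ_i i⁴(N_i^e + log N_i) + log² r). This is polylogarithmic for k = 1 and O(r^e) for k ≥ 2. Aborting at a large constant multiple of this bound keeps the success probability above 2/3. □

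## 5. Matching Lower Bounds

We prove a statement about similarity tests. It implies Theorem 1(c), because ε < ε_{k−1} allows the choice Φ₁ − Φ₀ > 2ε.

**Theorem 2.** *Let k ≥ 2. Suppose two (k−1)-equivalent pairs have similarities s₀ and s₁, with s₀ < Φ₀ < Φ₁ < s₁. Every t-message protocol that distinguishes sim ≤ Φ₀ from sim ≥ Φ₁ with probability 2/3 uses Ω(r^{e(k,t)}) bits.*

### 5.1. The Hard Windows

Let the two pairs have cross matrices W₀ and W₁. Apply Lemma 2 at order k−1, using a constant number of copies. It gives a C¹ path Z_θ with Z₀ = Z₁ such that

$$((1-\theta)W_0+\theta W_1)\oplus Z_\theta$$

has constant moments of all orders below k.

For a small η, set m = ⌊ηr⌋, n = ⌊η²r⌋ and J = 8k². Converting one copy at a time gives a piecewise C¹ path W(θ), 0 ≤ θ ≤ m, from (1−η)(W₀^{⊕m}⊕Z₀) to (1−η)(W₁^{⊕m}⊕Z₀). Along it ‖W‖ ≤ 1−η and ‖Ẇ‖ = O(1). Writing |w| for the order of w,

$$\dot M_w=0\ \text{ for } |w|<k,\qquad \dot M_w=O(1)\ \text{ for } |w|\le J. \tag{6}$$

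Each W on the path defines random inputs as follows.

- Draw matrices x and y with r independent centred Gaussian pairs of columns. Within a pair, both covariances are the identity and the cross-covariance is W.
- Give x to Alice and y to Bob. In each block, give its owner also J *groups* of n independent standard Gaussian *private rows*.
- If X consists of all of Alice's rows, let O = (XXᵀ)^{−1/2}X. Her profile is proportional to OᵀΛO, where Λ assigns to each row the eigenvalue of its block. Bob's profile is defined likewise.

Each window is a fixed measurable function of its profile, padded with zeros. Thus every function of Alice's window is *invariant*, meaning unchanged by any orthogonal mixing of her rows within a block. The same holds for Bob.

There are O(ηr) rows in total. With probability 1 − e^{−Ω(r)}, their sample covariance is within O(√η) of its mean in operator norm [7, Section 4.7]. The actual cross matrix is then within O(√η) of W⊕0. The private rows and Z₀ carry an O(η) + o(1) fraction of the trace.

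By Lemma 1 and (M2), we can fix η so that the two ends of the path have similarity below Φ₀ and above Φ₁ respectively, with probability 1 − o(1). Fixing the seed of a correct protocol gives a deterministic one whose acceptance indicator Π satisfies

$$\mathbb E_{W(m)}\Pi-\mathbb E_{W(0)}\Pi\ge 1/4. \tag{7}$$

### 5.2. What a Protocol Can Detect

For the l-th group G of Alice's block a, put Δ_{l,a} = GᵀG/n − Id. Define Δ′_{l,b} likewise for Bob, and set

$$\Delta_w=\Delta'_{j,b_j}\Delta_{j,a_j}\cdots\Delta'_{1,b_1}\Delta_{1,a_1}.$$

The factors are independent of each other and of x and y.

**Lemma 5.** *Along the path,*

$$\frac{d}{d\theta}\mathbb E\,\Pi=\sum_{j=1}^{J}\frac1{2j}\sum_{|w|=j}\dot M_w\,\mathbb E[\Pi\operatorname{Tr}\Delta_w]+\mathcal R .$$

*Here |ℛ| is at most Cr⁴ times the supremum of the absolute entries of 𝔼[ΠΔ_w | x,y], over all x, y and all words of order J.*

PROOF. The function Π is a finite sum of products fg of bounded invariant functions, one for each party. Write ∂_{pc} and ∂′_{qc} for derivatives in x_{pc} and y_{qc}. Let ϱ be the joint density of x and y. For a fixed matrix Γ and a product H of matrices Δ and Δ′, define

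$$T(\Gamma,H)=\sum_{p,q,c,c'}\Gamma_{pq}\,\mathbb E\Big[fg\,H_{cc'}\,\frac{\partial_{pc}\partial'_{qc'}\varrho}{\varrho}\Big].$$

The Gaussian identity ∂ϱ/∂W_{pq} = Σ_c ∂_{pc}∂′_{qc}ϱ gives (d/dθ)𝔼[fg] = T(Ẇ, Id). We claim that if H involves only groups numbered below l, then

$$T(\Gamma,H)=\sum_{a,b}\Big\{\operatorname{Tr}(1_bW^T1_a\Gamma)\,\mathbb E\big[fg\operatorname{Tr}(\Delta'_{l,b}\Delta_{l,a}H)\big]+T\big(W1_bW^T1_a\Gamma,\ \Delta'_{l,b}\Delta_{l,a}H\big)\Big\}. \tag{8}$$

Both sides are continuous in f and g in L⁴. Polynomials are dense in L⁴ and can be averaged over the orthogonal groups. We may therefore assume that f and g are invariant polynomials. Integration by parts then gives

$$T(\Gamma,H)=\sum\Gamma_{pq}\,\mathbb E[\partial_{pc}f\;\partial'_{qc'}g\;H_{cc'}].$$

Put δ_{pc} = x_{pc} − ∂_{pc}. We use two rules, together with their counterparts for Bob. First, Gaussian integration by parts gives

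$$\mathbb E[(\delta_{pc}\phi)(x)\,\psi(y)]=\sum_qW_{pq}\,\mathbb E[\phi(x)\,\partial'_{qc}\psi(y)]. \tag{9}$$

Second, let p lie in block a, and let F be f times entries of Alice's matrices from earlier groups. If z is a row of group (l,a), then F is invariant under rotations mixing row p with z. Hence

$$\sum_{c_1}\big(x_{pc_1}\partial_{z_{c_1}}-z_{c_1}\partial_{pc_1}\big)F=0.$$

Multiply by z_c, integrate over the private rows, and average over the rows z of the group. This yields

$$\partial_{pc}\,\mathbb E[F\mid x]=\sum_{c_1}\delta_{pc_1}\,\mathbb E[F\,(\Delta_{l,a})_{c_1c}\mid x]. \tag{10}$$

Now transform T(Γ,H) in three steps.

1. Apply (10) and then (9) to ∂_{pc}. It is replaced by Σ W_{pq₁}(Δ_{l,a})_{c₁c}∂′_{q₁c₁}.
2. Write Bob's derivatives in the order ∂′_{qc′}∂′_{q₁c₁}, and apply his version of (10) to the inner one. It is replaced by Σ δ′_{q₁c₂}(Δ′_{l,b})_{c₂c₁}, where b is the block of q₁.
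3. Use ∂′_{qc′}δ′_{q₁c₂} = δ′_{q₁c₂}∂′_{qc′} + 𝟙[q = q₁, c′ = c₂].

The indicator produces the first term of (8). Bob's version of (9), applied to δ′_{q₁c₂}, produces the second. This proves (8).

Iterate (8) J times, starting from T(Ẇ, Id). The coefficient of 𝔼[fg Tr Δ_w] is expression (2) with its last factor W replaced by Ẇ.

The expectation 𝔼[fg Tr Δ_w] is unchanged by the 2j rotations and reflections of the cyclic word that preserve ownership. This is because the factors of Δ_w are symmetric, and invariance lets us permute the groups within a block. These symmetries move Ẇ through all 2j positions in (2). Averaging over them replaces the coefficient by Ṁ_w/(2j).

Finally, sum over the products fg that make up Π. There remain O(1) terms T(Γ,Δ_w), with |w| = J and ‖Γ‖ ≤ ‖Ẇ‖. Each has O(r⁴) summands. Since ‖W‖ ≤ 1−η, we have 𝔼|∂∂′ϱ/ϱ| = O(1). Conditioning on x and y gives the bound on ℛ. □

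By (6), all terms of order below k vanish. To bound the others, we fix x and y throughout Sections 5.3 and 5.4. The parties' remaining inputs are independent standard Gaussian vectors. We make two modifications to the matrices Δ, leaving the protocol as it is.

First, we compute them from a noisy copy X* = X/2 + (√3/2)G of each party's remaining input X, where G is fresh Gaussian noise. Since 𝔼[Δ(X*) | X] = Δ(X)/4, this changes 𝔼[ΠΔ_w] only by a constant factor.

Second, we project each group onto the operator norm ball of radius C√r, and recentre the resulting Δ. For large C, this changes 𝔼[ΠΔ_w] by e^{−Ω(r)}.

The modified matrices are independent, centred and bounded. They are O(r^{−1/2})-Lipschitz functions of X* in Frobenius norm. For any i of them, any tensor T and p ≥ 2,

$$\|\langle T,\Delta_1\otimes\cdots\otimes\Delta_i\rangle\|_{L^p}\le (Cp/r)^{i/2}\|T\|_F. \tag{11}$$

For i = 1 this is Gaussian concentration. For larger i, condition on all but one matrix, apply the case i = 1, and use the triangle inequality in L^{p/2} and induction.

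### 5.3. A Bounded Number of Messages

Let γ be standard Gaussian measure, and let Ent denote relative entropy with respect to γ. If X has law μ, let μ* be the law of X*. Call μ *h-regular* if Ent(μ*) ≤ h/2 and

$$\operatorname{Var}_{\mu^*}\psi\le\tfrac32\,\mathbb E_{\mu^*}\|\nabla\psi\|^2 \tag{12}$$

for all bounded Lipschitz ψ. The measure γ itself is h-regular.

**Lemma 6.** *For h ≥ 1, the restriction of γ to any measurable set is a countable nonnegative combination of h-regular probability measures, plus a remainder of mass at most 2e^{−h}.*

PROOF. We first show that any compact K with γ(K) ≥ e^{−h} supports an h-regular measure with bounded density. Choose μ on K to maximize

$$\mathrm{Ent}(\mu^*)-\tfrac12\mathrm{Ent}(\mu).$$

A maximizer exists by weak compactness, since Ent(μ*) is continuous in μ and Ent(μ) is lower semicontinuous.

Conditioning γ on K shows that the maximum is at least −h/2. The Gaussian logarithmic Sobolev inequality gives Ent(μ*) ≤ Ent(μ)/4 [8, Chapter 5]. Thus Ent(μ) ≤ 2h and Ent(μ*) ≤ h/2.

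Let ψ₀ = ln(dμ*/dγ). Every ν satisfies Ent(ν*) ≥ 𝔼_{ν*}ψ₀, with equality at ν = μ. So μ also maximizes 𝔼_{ν*}ψ₀ − Ent(ν)/2 over measures ν on K. Its density is therefore proportional to exp(2𝔼[ψ₀(X*) | X]), which is bounded on K.

For a bounded φ with 𝔼_μφ = 0, perturb μ to (1+sφ)μ. The second derivative of the objective at s = 0 is nonpositive, which gives

$$\mathbb E\big(\mathbb E[\phi(X)\mid X^*]\big)^2\le\tfrac12\mathbb E\phi(X)^2 .$$

Taking adjoints gives Var 𝔼[ψ(X*) | X] ≤ ½ Var ψ(X*). The Gaussian Poincaré inequality gives 𝔼 Var(ψ(X*) | X) ≤ ¾ 𝔼‖∇ψ‖². Adding the two proves (12).

Now subtract multiples of regular measures repeatedly, keeping the remainder nonnegative. At each step take at least half the supremum of the available weights. The weights tend to zero, so no positive multiple can be subtracted from the limiting remainder. By the first part, its density exceeds e^{−h} only on a set of measure at most e^{−h}. That density is at most one, so the mass is at most 2e^{−h}. □

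For an h-regular μ and any i of that party's matrices,

$$\mathbb E_{\mu^*}\langle T,\Delta_1\otimes\cdots\otimes\Delta_i\rangle^2\le C(h/r)^i\|T\|_F^2. \tag{13}$$

To see this, take ‖T‖_F = 1. By (11), the absolute value of the form exceeds (Ch/r)^{i/2} with γ-probability at most e^{−4h}. The entropy bound makes the μ*-probability of this event at most (h/2 + ln 2)/(4h) < 1/2. This bounds the median. By (12) and induction on i, the variance is at most Cr^{−1}(h/r)^{i−1}. Together these give (13).

**Lemma 7.** *Fix t and a word w of order j ≥ 2. If the protocol uses t messages and at most d bits, where √r ≤ d ≤ r², then*

$$|\mathbb E[\Pi\operatorname{Tr}\Delta_w]|\le C(d/r^2)^{\lceil j/t\rceil/2},\qquad \|\mathbb E[\Pi\Delta_w]\|_F\le C\sqrt r\,(d/r^2)^{j/(2t+1)}.$$

PROOF. Place the factors on the edges of a cycle, so that ownership alternates. For a set E of edges, let F_E be the tensor obtained by differentiating the trace once in each matrix outside E.

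Concretely, for a proper subset E, this is the tensor product of the matrix products along the maximal paths of E, with one identity matrix for each vertex untouched by E. Differentiating F_E in Δ_e gives F_{E∖e}.

After τ messages, each transcript corresponds to a rectangle 𝒜×ℬ of inputs. For every side that occurs, fix a decomposition from Lemma 6 with h = 2d. Use the trivial decomposition for the whole space.

There are O(2^d) rectangles, and all our tensors have norm r^{O(1)}. The remainders therefore contribute at most r^{O(1)}e^{−d} in total. We omit this negligible term below.

Suppose Alice sends message τ. Define

$$V_\tau(E)=r^{-|E^c|}\sum_{\mathcal A\times\mathcal B}\ \sum_{\mu}p_\mu\ \mathbb E_{\rm Bob}\Big[\mathbb 1_{\mathcal B}\,\big\|\mathbb E_{\mu^*}F_E\big\|_F^2\Big],$$

where Σp_μμ is the decomposition of 𝒜. If Bob sends message τ, exchange the roles. An empty message 0 is attributed to the party that does not speak first.

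The last receiver determines Π from the transcript and its own input. By Cauchy–Schwarz,

$$\|\mathbb E[\Pi F_E]\|_F^2\le C\,r^{|E^c|}\,V_t(E). \tag{14}$$

Because the matrices are centred, V₀(E) = 0 unless all edges of E belong to the first speaker. In that case V₀(E) = O(1).

We now bound V_τ in terms of V_{τ−1}. Let ν be a regular component of ℬ. Applying (12) repeatedly, to every coordinate, gives

$$\mathbb E_{\nu^*}\|\mathbb E_{\mu^*}F_E\|_F^2\le C\sum_D r^{-|D|}\,\|\mathbb E_{\nu^*}\mathbb E_{\mu^*}F_{E\setminus D}\|_F^2,$$

where D ranges over the sets of Bob's edges in E.

Let I = I(D) consist of Alice's edges in E that have no neighbour in E∖D. Each is a separate tensor factor of F_{E∖D}, and removing it replaces that factor by two identity matrices. Apply Cauchy–Schwarz to each coordinate of the remaining factor, and then use (13). This gives

$$\|\mathbb E_{\mu^*}\mathbb E_{\nu^*}F_{E\setminus D}\|_F^2\le C(d/r^3)^{|I|}\ \mathbb E_{\mu^*}\|\mathbb E_{\nu^*}F_{E\setminus(D\cup I)}\|_F^2 .$$

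The right side is linear in μ, and Alice's message does not change ℬ. Summing over μ and over her message therefore yields

$$V_\tau(E)\le C\sum_D (d/r^2)^{|I|}\,V_{\tau-1}\big(E\setminus(D\cup I)\big). \tag{15}$$

Unroll (15) from τ = t. In each nonzero term, label the edges of D removed at step τ by τ+1, and those of I by τ. Label the edges left at the end by 1. All labels lie in {1,…,t+1}. Adjacent labels differ, since their parity identifies the owner.

Consider an edge whose label τ ≤ t is smaller than those of its neighbours in E. At step τ it is still present, and its neighbours are gone once D is removed. It therefore belongs to I. So each such local minimum contributes a factor d/r².

Take E to be the whole cycle. Between consecutive local minima the labels rise for at most t steps and then fall for at most t steps. The cycle has 2j edges, so there are at least ⌈j/t⌉ minima. With (14), this proves the first bound.

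For the second, regard Δ_w as a path E in a cycle with two additional edges, so that F_E = Δ_w⊗Id. Every edge lies within t steps of a local minimum. There are thus at least 2j/(2t+1) minima, and (14) applies again. □

### 5.4. An Unbounded Number of Messages

We refine the protocol by extra announcements, following an idea of Girish, Sinha, Tal and Wu [17]. The potential function below avoids logarithmic losses.

**Lemma 8.** *Let φ and ψ be bounded centred random vectors, determined by the independent inputs of Alice and Bob respectively. Suppose Cov φ ⪯ Id/d and*

$$\|\mathbb E[\phi\mid\mathcal A]\|\le\big(1+d^{-1}\ln(1/\Pr\mathcal A)\big)^{\ell}$$

*for every event 𝒜 on Alice's input, and likewise for ψ. If the transcript of a (d+1)-bit protocol determines Π ∈ {0,1}, then |𝔼[Π⟨φ,ψ⟩]| ≤ C_ℓ/√d.*

PROOF. Let u, v be the conditional means of φ, ψ given the transcript so far, and let Σ, Σ′ be their conditional covariances. Let T count the extra announcements made so far, and set λ(T) = (1+T/d)^{2ℓ}/d.

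After each protocol bit, its sender repeats the following while its conditional covariance has norm above λ(T). It takes a direction of largest variance, standardizes the projection of its vector onto that direction, and announces the integer part. Thus, whenever one party speaks, the other's covariance has norm at most λ(T).

An announcement explains at least 3/4 of the variance in its direction. By Chebyshev's inequality, its outcome probabilities satisfy Σp_i^{2/3} ≤ C. The same holds for a protocol bit.

Stop after an arbitrary finite number of steps, and put τ = 1 + T/d. Let e^{−h} be the probability of the current rectangle. The bound on Σp_i^{2/3} shows that e^{h/3}C^{−(number of steps)} is a supermartingale. Hence h ≤ Cdτ + 3 ln Y for some Y with 𝔼Y ≤ 1.

By hypothesis, the martingale z = (u,v) then satisfies 𝔼‖z‖⁴ ≤ C𝔼τ^{4ℓ}. Let Q be the sum of the conditional second moments of its increments. At any time, the expected remaining part of Q is at most the conditional expectation of the final ‖z‖². Therefore 𝔼Q² ≤ 2𝔼[Q‖z‖²], and so

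$$\mathbb EQ^2\le4\,\mathbb E\|z\|^4\le C\,\mathbb E\tau^{4\ell}.$$

On the other hand,

$$Q\ge\tfrac34\sum_{i<T}\lambda(i)\ge(\tau^{2\ell+1}-1)/C.$$

It follows that 𝔼τ^{4ℓ+2} ≤ C𝔼τ^{4ℓ}. By Hölder's inequality, 𝔼τ^{4ℓ+2} and 𝔼Q² are bounded independently of where we stopped. In particular, the refined protocol terminates almost surely.

Consider the potential

$$\Psi=\langle u,v\rangle^2+v^T\Sigma v+u^T\Sigma'u,$$

which starts at zero. When Alice speaks, v and Σ′ stay fixed. The first two terms sum to the conditional expectation of ⟨φ,v⟩², so their expected change is zero. The third term increases in expectation by at most λ(T) times the conditional second moment of the increment of u. Bob's steps are symmetric.

Hence 𝔼⟨u,v⟩² ≤ 𝔼Ψ ≤ 𝔼[λ(T)Q] ≤ C/d. By Fatou's lemma this also holds at termination, where 𝔼[Π⟨φ,ψ⟩] = 𝔼[Π⟨u,v⟩]. □

Apply the lemma to the tensor products of each party's j matrices, divided by (Cd/r)^{j/2}. We regard the added noise as part of that party's input. The hypotheses, with ℓ = j, follow from (11) with p = 2 and with p = 2 + ln(1/Pr 𝒜).

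The trace of Δ_w is the inner product of these two tensors after a permutation of indices. Each entry of Δ_w is such an inner product after fixing one index on each side. One extra bit announces the answer. So every protocol with at most d bits satisfies

$$|\mathbb E[\Pi\operatorname{Tr}\Delta_w]|,\ \ \max_{c,c'}|\mathbb E[\Pi(\Delta_w)_{cc'}]|\ \le\ C\,(d/r)^j/\sqrt d. \tag{16}$$

### 5.5. Analysis

PROOF OF THEOREM 2. Suppose the protocol uses at most d = ⌊κr^{e(k,t)}⌋ bits, for a small constant κ. Integrate Lemma 5 over the path, whose length is at most r, and use (6).

If t < k, put s = ⌈k/t⌉. Then d/r² ≤ κr^{−2/s} ≤ r^{−2/k}, and J/(2t+1) ≥ 4k. By Lemma 7, the left side of (7) is at most

$$Cr\big(\kappa^{s/2}r^{-1}+r^{9/2}\,r^{-8}\big)=C\kappa^{s/2}+o(1).$$

If t ≥ k, then d/r ≤ r^{−1/(2k−1)}. By (16), it is at most

$$Cr\big(d^{\,k-1/2}r^{-k}+r^4\,r^{-8}\big)\le C\kappa^{k-1/2}+o(1).$$

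In both cases C is independent of κ, so a small κ contradicts (7). □

## 6. Related Work

The problem and the message format, a bitmap together with a norm, come from [1, 2]. Our trace estimators descend from work on Schatten norms. The cycle estimator and the exponent 2 − 2/k appear in Li, Nguyen and Woodruff [9]; see also Kong and Valiant [10]. The exponent 1 − 1/(2k−1) appears in the multi-pass streaming algorithm of Braverman et al. [11]. Section 4 adapts these estimators to each number of messages and reduces every measure to them.

Lower bounds on the dimension of linear sketches for Schatten norms are given in [12]; see [13] for recent progress on sketching these norms. Bounds for linear sketches do not by themselves constrain arbitrary encodings. The bit lower bounds of [14] and the multi-pass bounds of [15] use sparse matrices built from short cycles, and they remain sublinear in the dimension. Ours reach exponents arbitrarily close to two for every fixed number of messages.

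The closest interactive result we know is the Ω(√N) bound of Arunachalam, Girish and Lifshitz [16], for a promise problem on the trace of four interleaved N×N unitary matrices. It concerns a single trace and uses hypercontractivity on the unitary group.

Several tools have earlier sources. Refining a protocol by announcing directions of high variance is due to [17]. Decompositions into concentrated measures at bounded entropy cost appear in Austin [18] and Eldan [19]. The relation between the second variation of entropy and maximal correlation, used in Lemma 6, is discussed in [20]. The duality between moment matching and polynomial approximation, used below, is standard in statistics [21].

## 7. Applicability to Outlier Detection and Concrete Measures

**Outlier reports.** Following [1], a mote is an outlier if fewer than minSup others are similar to it. Given a threshold Φ, call a report *ε-correct* if it is exact for some similarity relation that contains all pairs above Φ+ε and none below Φ−ε.

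**Corollary 1.** *Let k ≥ 2, ε_k < ε < ε_{k−1}, and sim(A,A) = 1 for all A. A clusterhead serving K motes can produce an ε-correct report with probability 2/3 from one message of O(r^{2−2/k} log K) bits per mote. For some Φ and every minSup ≥ 1, producing such a report across two clusters with t messages takes Ω(r^{e(k,t)}) intercluster bits in the worst case.*

PROOF. For the upper bound, each mote sends the messages for both roles, with O(log K) repetitions. The clusterhead takes medians.

For the lower bound, choose (k−1)-equivalent pairs with s₀ < Φ−ε and s₁ > Φ+ε. Give one window to exactly minSup motes, forming the reporting cluster, and the other window to the second cluster. The former motes are outliers exactly when the two windows are judged dissimilar. Apply Theorem 2. □

**The reach of inner products.** Moments of order one carry the same information as the inner products Tr f(A)g(B) with f(0) = g(0) = 0. Theorem 1(a), and Theorem 1(c) with k = 2, therefore give a converse to the approach of [1].

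**Corollary 2.** *If a measure is determined by the two spectra and these inner products, it has polylogarithmic one-shot cost at every fixed error. Otherwise, at some fixed error, it needs Ω(r) bits one-shot and Ω(r^{2/3}) bits with unlimited interaction.*

**Procrustes similarity and canonical correlation.** Let E_k be the least uniform error in approximating √x on [0,1] by a polynomial of degree k. Bernstein's theorem gives 2kE_k → 0.2801… [22].

**Corollary 3.** *(a) The mean canonical correlation has ε_k = E_k for all k.*

*(b) Procrustes similarity has ε₁ = 1/8 and ε_k ≥ E_k. For fixed ε < 1/8 and finite t, it needs r^{2−O(εt)} bits.*

*(c) Let 0 < Φ₀ < Φ₁ < 1. Distinguishing Procrustes similarity at most Φ₀ from at least Φ₁ takes O(1) bits one-shot if Φ₀ < Φ₁². If Φ₀ > Φ₁², it takes Ω(r) bits with one message and Ω(r^{2/3}) bits with any number.*

PROOF. (a) For profiles of ranks N ≤ N′, the similarity is Σ√x_i/√(NN′), where x₁,…,x_N are the eigenvalues of WWᵀ. The mixed moments are their power sums. Polynomial approximation gives ε_k ≤ E_k.

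By duality, there are two finitely supported probability measures on [0,1] with equal moments up to order k, whose integrals of √x differ by 2E_k. Round their weights to multiples of 1/m. This gives diagonal m×m cross matrices whose moments differ by O(1). Lemma 2 corrects the difference with O(1) extra rows and columns. Letting m → ∞ gives ε_k ≥ E_k.

(b) The same pairs show that ε_k ≥ E_k for Procrustes similarity F. Theorem 1(c), with k of order 1/ε, then gives the stated cost.

Let H = Tr(√A√B). Hölder's inequality gives the known bounds

$$H\le F\le\|A^{1/4}B^{1/4}\|_F=\sqrt H .$$

Since H is the same for 1-equivalent pairs, ε₁ ≤ ½ max(√H − H) = 1/8.

For rational θ ∈ (0,1), compare W = √θ·Id with a diagonal projection of relative rank θ, using one block per side. These pairs are 1-equivalent, with F = √θ and F = θ. Taking θ = 1/4 gives ε₁ = 1/8.

(c) Constant-length RHP bitmaps of the unit vectors √A and √B estimate H to any fixed accuracy. This decides the test when Φ₀ < Φ₁². It also estimates F to any error above 1/8. If Φ₀ > Φ₁², choose a rational θ between these two numbers and apply Theorem 2 to the pairs in (b). □

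**Trade-off Practical Example.** The values E₁,…,E₅ are approximately 0.125, 0.068, 0.046, 0.035 and 0.028 [22]. Table 2 lists the resulting optimal exponents.

| Error ε | t = 1 | t = 2 | t = 3 | t = 4 | t ≥ 5 |
|---|---|---|---|---|---|
| 0.10 | 1 | 2/3 | 2/3 | 2/3 | 2/3 |
| 0.05 | 4/3 | 1 | 4/5 | 4/5 | 4/5 |
| 0.04 | 3/2 | 1 | 1 | 6/7 | 6/7 |
| 0.03 | 8/5 | 4/3 | 1 | 1 | 8/9 |

*Table 2: The exponent of r in the optimal bandwidth for the mean canonical correlation.*

## 8. Conclusions

For measures satisfying (M1)–(M3), and away from their thresholds, the bandwidth exponent depends on two integers. One is the order k of the mixed moments that the requested accuracy requires. The other is the number t of messages.

**Rules of Thumb.** For k ≥ 2, bandwidth is superlinear in r when t < k/2, linear when k/2 ≤ t < k, and sublinear when t ≥ k. Messages beyond the k-th save at most a constant factor.

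**Limitations.** The results are asymptotic in r at fixed accuracy. The constants are not optimized, and the general decoder is not claimed to be computationally efficient. The protocols treat one window at a time and do not reuse messages across slides. We do not determine the cost when ε equals a threshold. If ε lies below all thresholds of a measure, we obtain only lower bounds: r^{2−o(1)} for each fixed t, and r^{1−o(1)} with unlimited interaction.
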